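# Event-triggered flocking of Lagrangian systems over a single communication link with generic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flocking laws that combine a potential with velocity consensus are normally proved to work when a connected communication network spans the group. We show that, for generic potentials, one link can replace this network. We consider fully actuated, gravity-compensated Lagrangian agents on any fixed connected sensing graph. Their inertia is unknown, and is constant or a trigonometric polynomial of known degree. Two neighbours exchange velocities at event times, and all other agents apply only potential forces. After an arbitrarily small generic change of the distance-based potentials, assumed to blow up at zero and at infinity, the group flocks from every initial state for almost every constant inertia, without Zeno behaviour. Two real numbers per arbitrarily long period then suffice for the whole flock, with probability one. With a small generic direction-dependent term in the potentials, one link gives flocking for every inertia in the class. With no link, flocking fails from almost every initial state.

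**Index Terms:** Event-triggered control, flocking, Lagrangian systems, sparse communication.

## I. Introduction

A flock keeps together, avoids collisions and agrees on a velocity. These are the rules of cohesion, separation and alignment of Reynolds [2]. The standard controller obtains the first two from a potential and the third from a velocity consensus term [3], [4]. The two parts have different costs. The potential needs relative positions, which an agent can sense, while the consensus term needs velocities, which are usually transmitted.

For Lagrangian agents, flocking has been obtained by adaptive methods, for instance in [5]. Aranda-Escolástico, Colombo and Guinaldo [1] kept the standard model-free law and reduced its cost by transmitting velocities only at event times. In [1] every agent still transmits, and the convergence proofs in [1] and [3] rest on the connectivity of the communication graph. A flock of $s$ agents then needs at least $s-1$ links. Transmissions can also be avoided by reconstructing a damping signal from position histories [6], [7], but this places a filter or a memory in every agent.

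This raises the question of how many agents need the consensus term at all. For linear networks, disconnected velocity graphs and undamped nodes are understood through spectral and graph-colouring conditions [8]–[10]. For nonlinear networks, dissipation is known to propagate along chains [11], and through graphs in which the damped nodes reach the others one at a time [12], [13]. This condition already fails on a star with two undamped leaves. The closest result for arbitrary graphs is that of Cuneo and Eckmann [14], who prove Hörmander's bracket condition for generic polynomial springs in dimension one. It concerns systems driven by noise or controls, and it does not exclude motions that a damper cannot see. Alignment under potentials and short-range communication is obtained in [15] for two agents and almost all data in a suitable region. In dimension two or more there is a further obstacle, since part of a flock can rotate without changing any sensed distance.

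We prove that one link suffices, whatever the number of agents, the dimension and the connected sensing graph. The potentials must blow up at zero and at infinity, and the inertia must be constant or a trigonometric polynomial of known degree.

- For generic distance-based potentials, one link drives the rate of change of every sensed distance to zero. The same potentials work for all inertias in the class. For almost every constant inertia, the velocities converge to their momentum-weighted average (Theorem 1).
- These conclusions also hold, with probability one, when the link carries two real numbers at most once every $\tau$ seconds, for any $\tau>0$.
- Generic gains along the principal axes of the agents extend alignment to every constant inertia, including identical double integrators (Corollary 1).
- For generic direction-dependent potentials, one link carrying full velocities gives flocking for every inertia in the class (Theorem 2).

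To our knowledge, these are the first global results for such nonlinear flocking laws on arbitrary connected graphs in which the number of links does not grow with the flock. They are asymptotic, and we give no convergence rate.

Counting dimensions to obtain generic observability is a classical idea [16], [17], also used for Saari's conjecture in [18]. Those results perturb the whole vector field, the output or the total potential. In Theorem 1 we may perturb only one function of one distance per edge, and this requires a new elimination argument. Rotations are then excluded by Bertini's theorem.

Section II sets out the model. Section III gives the controller and the proofs. Section IV contains an application and examples that show which hypotheses are needed.

## II. Background and problem formulation

### A. Graph theory and genericity

The sensing graph $\mathbb G=(\mathcal N,\mathcal E)$, with $\mathcal N=\{1,\dots,s\}$ and $s\ge2$, is simple, undirected, fixed and connected. It is *triangle-connected* if any two edges are joined by a sequence of edges in which consecutive ones lie in a common triangle.

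Agent $i$ has position $q_i\in\mathbb R^d$, and $q\in\mathbb R^{ds}$ is the stacked vector. Orient each edge $e=\{i,j\}$ and put
$$z_e=q_i-q_j,\qquad r_e=\|z_e\|,\qquad \rho_e=\tfrac12r_e^2=\tfrac12q^\top L_eq,$$
where $L_e$ is symmetric.

"Null" and "almost every" refer to Lebesgue measure. We use two standard facts.

**(G1)** A smooth map from a manifold of dimension less than $m$ into $\mathbb R^m$ has null image.

**(G2)** (Bertini [19, Cor. III.10.9 and Rem. III.10.9.2].) Let $Y\subset\mathbb C^m$ be a smooth locally closed algebraic set. Let $\mathcal P$ be a finite-dimensional complex space of polynomials with no common zero on $Y$. For every $f\in\mathcal P$ outside a proper algebraic subset, $f|_Y$ and its differential have no common zero.

### B. Agent dynamics

As in [1], conservative forces such as gravity are compensated. The forced Euler–Lagrange equations are
$$\frac{d}{dt}\big(M_i(q_i)\dot q_i\big)-\frac12\nabla_{q_i}\big(\dot q_i^\top M_i(q_i)\dot q_i\big)=F_i.\tag{1}$$

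Fix an integer $D\ge0$. Each $M_i(q_i)$ is symmetric and positive definite, and its entries are $2\pi$-periodic trigonometric polynomials of degree at most $D$ in each coordinate. The case $D=0$ is constant inertia, and $D=2$ includes serial manipulators with revolute joints.

The matrices $M=\operatorname{diag}(M_1,\dots,M_s)$ of this form make up an open subset $\mathcal M_D$ of a vector space of dimension
$$p=\tfrac12\,s\,d(d+1)(2D+1)^d .$$
The designer knows $D$ but not $M$. The state is $x=(q,\dot q)$, and the state space is $\mathcal X=\{x: r_e>0\text{ for all }e\in\mathcal E\}$.

### C. Problem formulation

The available information is as follows.

**(A1)** Every agent senses the relative positions of its neighbours continuously.

**(A2)** The two agents of one arbitrary edge, labelled $\{1,2\}$, measure their own velocities and can exchange messages at discrete times. No other agent transmits, receives or measures a velocity.

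A solution *flocks* if it exists for all $t\ge0$ and satisfies:

- *Cohesion:* $\sup_t r_e(t)<\infty$ for all $e\in\mathcal E$.
- *Separation:* $\inf_t r_e(t)>0$ for all $e\in\mathcal E$.
- *Alignment:* $\dot q_i(t)-\dot q_j(t)\to0$ for all $i,j\in\mathcal N$.

As in [1], separation concerns neighbours. Zeno behaviour means infinitely many events in bounded time.

## III. Controller design

### A. Control law and triggering rules

Each edge has a desired distance $d_e>0$ and a smooth nominal potential $V_e^0:(0,\infty)\to[0,\infty)$ such that:

**(V1)** $V_e^0(r)\to\infty$ as $r\to0$ and as $r\to\infty$.

**(V2)** $V_e^0(d_e)=0$, and $(r-d_e)(V_e^0)'(r)>0$ for $r\ne d_e$.

An example is $V_e^0(r)=r/d_e-1-\log(r/d_e)$, whose force is bounded at infinity, as required in [1].

Set $N=2ds+p+1$, fix any $\varepsilon\in(0,1)$, and let $Q=(-\varepsilon/N,\varepsilon/N)^{N|\mathcal E|}$. For $c=(c_{e\nu})\in Q$, define $V_e$ by $V_e(d_e)=0$ and
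$$V_e'(r)=\Big(1+\sum_{\nu=1}^N\frac{c_{e\nu}}{(1+r)^\nu}\Big)(V_e^0)'(r).\tag{2}$$
Each force changes by a relative amount less than $\varepsilon$. Hence (V1), (V2) and the desired distances are preserved. The coefficients are chosen once, before deployment.

With $V(q)=\sum_eV_e(r_e)$, the control law is
$$F_1=-\nabla_{q_1}V+u,\qquad F_2=-\nabla_{q_2}V-u,\qquad F_i=-\nabla_{q_i}V\quad(i\ge3).\tag{3}$$
Fix $\beta>0$ and $\sigma\in(0,1)$, and write $z_{12}=q_1-q_2$. We consider two rules for the link force $u$.

**(T1) Event-triggered velocities.** Let $\hat v_i$ be the last velocity sent by agent $i\in\{1,2\}$. Put $\hat\Delta=\hat v_1-\hat v_2$ and $u=-\beta\hat\Delta$. Both agents transmit at $t=0$, and agent $i$ transmits again whenever
$$\|\hat v_i-\dot q_i(t)\|\ge\tfrac\sigma2\|\hat\Delta\|+\eta(t).\tag{4}$$
Here $\eta$ is any continuous, positive, square-integrable function on $[0,\infty)$. If one transmission makes (4) true for the other agent, that agent transmits at the same instant.

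**(T2) Scalar messages with a prescribed dwell time.** Fix any $\tau>0$ and let $\mathbf n=z_{12}/r_{12}$. Put $t_0=0$ and $t_{k+1}=t_k+\tau+\xi_k$, where the waiting times $\xi_k$ are independent and uniform on $[0,\tau]$. At $t_k$, agent 1 sends $\mathbf n^\top\dot q_1$ and agent 2 replies with $\mathbf n^\top\dot q_2$. Both then know $y_k=\dot r_{12}(t_k)$. They apply $u=-\beta y_k\mathbf n(t)$ on $[t_k,t_k+h_k)$, and $u=0$ on $[t_k+h_k,t_{k+1})$. The release event is
$$h_k=\min\Big\{\tau,\ \inf\big\{h>0:\ y_k\big(r_{12}(t_k+h)-r_{12}(t_k)\big)\le\sigma y_k^2h\big\}\Big\}.\tag{5}$$
By (A1), both agents detect this event without a message.

**Remark 1.** Rule (T1) is the rule of [1] on a single link, with a time-dependent offset of the kind used in [20]. Without the offset, the threshold vanishes when the transmitted velocities agree, even if the potential is still accelerating the agents. Rule (T2) needs no common reference frame. Neither rule uses $M$.

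### B. Flocking with distance-based potentials

**Theorem 1.** *Assume (A1), (A2), (V1) and (V2). There is a null set $\mathcal B\subset Q$ such that, for every $c\in Q\setminus\mathcal B$, every $M\in\mathcal M_D$ and every initial state in $\mathcal X$, the following statements hold for (1)–(3) under (T1), and with probability one under (T2).*

*(i) The solution exists for all $t\ge0$, has no Zeno behaviour, and satisfies cohesion and separation.*

*(ii) $\dot r_e(t)\to0$ for every $e\in\mathcal E$.*

*(iii) The solution flocks in each of the following cases.*

- *(a) $D=0$ and $M\notin\mathcal Z_0$. In this case $\nabla V(q(t))\to0$ and, for every $i$,*
$$\dot q_i(t)\to\Big(\sum_jM_j\Big)^{-1}\sum_jM_j\dot q_j(0).\tag{6}$$
- *(b) $2D>2ds+|\mathcal E|$ and $M\notin\mathcal Z_D$. In this case $\nabla V(q(t))\to0$ and $\dot q_i(t)\to0$ for every $i$.*
- *(c) $M$ is arbitrary, and either $d=1$, or $d=2$, $\mathbb G$ is triangle-connected and (T1) is used.*

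*The sets $\mathcal Z_D\subset\mathcal M_D$ in (a) and (b) are null and depend only on $\mathbb G$, $d$ and $D$.*

Thus $c$ may be drawn uniformly from $Q$. With probability one, it is valid for all inertias and all initial states at once.

*Proof:* Call a solution with $u=0$ a *free motion*. It satisfies
$$\ddot q=\Gamma(q,\dot q)-\sum_{e\in\mathcal E}w_eX_e(q),\qquad X_e(q)=M(q)^{-1}L_eq,\tag{7}$$
where $w_e=V_e'(r_e)/r_e$. The analytic function $\Gamma$ collects the Coriolis terms and does not depend on $c$. Define the energy
$$H=\tfrac12\dot q^\top M(q)\dot q+V(q).$$
Along (1)–(3) we have $\dot H=u^\top\dot z_{12}$.

The system is invariant under *lattice translations*, which add one vector of $2\pi\mathbb Z^d$ to every $q_i$. By (V1) and connectivity, the sublevel sets of $H$ in $\mathcal X$ are compact modulo these translations. In particular, free motions exist on $\mathbb R$ and have bounded velocities.

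**Step 1: energy estimates and limit motions.**

*Rule (T1).* Between events, (4) gives $\|\dot z_{12}-\hat\Delta\|\le\sigma\|\hat\Delta\|+2\eta$. Therefore
$$\dot H\le-\beta(1-\sigma)\|\hat\Delta\|^2+2\beta\eta\|\hat\Delta\|\le-\frac{\beta(1-\sigma)}2\|\hat\Delta\|^2+\frac{2\beta\eta^2}{1-\sigma}.\tag{8}$$
So $H$ is bounded on the maximal interval of existence. The velocities and $\hat\Delta$ are then bounded, and the accelerations are bounded by some $a>0$.

Two consecutive transmissions $t'<t''$ of one agent satisfy $t''-t'\ge\eta(t'')/a$. Since $\eta$ has a positive minimum on each compact interval, events cannot accumulate, and (i) follows. Integrating (8) gives $\hat\Delta\in L^2$, and hence $u,\dot z_{12}\in L^2$.

*Rule (T2).* For $0\le h\le h_k$, (5) gives
$$H(t_k+h)-H(t_k)=-\beta y_k\big(r_{12}(t_k+h)-r_{12}(t_k)\big)\le-\beta\sigma y_k^2h.$$
The energy is constant on the rest of the cycle. Hence $H\le H(0)$, and (i) follows because each cycle lasts at least $\tau$.

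There are thus deterministic positive bounds $|y_k|\le\bar y$ and $|\ddot r_{12}|\le a$. Taylor's formula gives
$$y_k\big(r_{12}(t_k+h)-r_{12}(t_k)\big)\ge y_k^2h-\tfrac a2|y_k|h^2 .$$
So $h_k\ge\gamma|y_k|$ with $\gamma=\min\{\tau/\bar y,\,2(1-\sigma)/a\}$, and
$$\sum_k|y_k|^3\le\frac{H(0)}{\beta\sigma\gamma}.\tag{9}$$
In particular $u(t)\to0$.

Let $J(x)$ be the mean of $|\dot r_{12}|^3$ over $[0,\tau]$ along the free motion that starts at $x$. This function is continuous and lattice invariant. The motion is free on $[t_k+\tau,t_{k+1}]$, and $\xi_k$ is independent of $x(t_k+\tau)$. Hence
$$\mathbb E|y_{k+1}|^3=\mathbb E\,J(x(t_k+\tau)).$$
By (9), $\sum_kJ(x(t_k+\tau))$ has finite expectation. So $J(x(t_k+\tau))\to0$ with probability one. We work on this event from now on.

*Limit motions.* Let $T_n\to\infty$. Under either rule, $\int_{T_n-T}^{T_n+T}\|u\|\,dt\to0$ for each $T>0$. By the Arzelà–Ascoli theorem, after lattice translations a subsequence of $x(T_n+\cdot)$ converges locally uniformly on $\mathbb R$. The integral form of the equations shows that the limit is a free motion. We call it a *limit motion*.

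Under (T1), $z_{12}$ is constant along every limit motion, because $\dot z_{12}\in L^2$.

Under (T2), choose $k_n$ with $t_{k_n}\le T_n<t_{k_n+1}$. Then $|t_{k_n}+\tau-T_n|\le\tau$, so along a further subsequence $t_{k_n}+\tau-T_n\to t^*$. The function $J$ vanishes at the state of the limit motion at time $t^*$. Hence $r_{12}$ is constant on $[t^*,t^*+\tau]$.

In both cases, $r_{12}$ is constant on an open interval along every limit motion.

**Step 2: every edge influences the adjacent edges.** Let $f=\{i,j\}$ and $e=\{j,l\}$ be distinct edges. Regard $X_e$ as a derivation and define
$$P_0=\rho_f,\qquad P_{m+1}=X_eP_m.$$
*We claim that, for every $M\in\mathcal M_D$ and every $q$ with $z_e\ne0$, there is $m\ge1$ with $P_m(q)\ne0$.*

The field $X_e$ is analytic and has linear growth, so its integral curve through $q$ is analytic and complete. Let $\theta$ be the parameter of this curve. If the claim fails, $\rho_f$ is constant along it. The point $q_i$ does not move, so $q_j(\theta)$ remains on a sphere.

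Put $z=q_j-q_l$. Along the curve,
$$q_j'=M_j^{-1}z,\qquad z'=(M_j^{-1}+M_l^{-1})z.$$
Choose $0<a_0\le b_0$ with $a_0I\le M^{-1}\le b_0I$ everywhere. For $\theta,h\ge0$ we have
$$\|z(\theta)\|\ge\exp(2a_0\theta)\|z(0)\|,\qquad \|z(\theta+h)-z(\theta)\|\le(\exp(2b_0h)-1)\|z(\theta)\|.$$
Define $\delta>0$ by $b_0(\exp(2b_0\delta)-1)=a_0/2$. For $0\le h\le\delta$, the second estimate gives
$$z(\theta)^\top q_j'(\theta+h)\ge\tfrac{a_0}2\|z(\theta)\|^2.$$
Integrating in $h$, we obtain
$$\|q_j(\theta+\delta)-q_j(\theta)\|\ge\tfrac{a_0\delta}2\|z(\theta)\|\to\infty .$$
This is impossible on a sphere, and the claim follows.

**Step 3: one constant distance forces all distances to be constant.** Let $\mathcal B$ be the set of $c\in Q$ with the following property: for some $M\in\mathcal M_D$, some free motion and some open interval $I$, one edge has constant length on $I$ and another does not. We show that $\mathcal B$ is null.

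Take such a motion. By connectivity, there are adjacent edges $f$ and $e$ such that $r_f$ is constant on $I$ and $r_e$ is not. Shrink $I$ so that $\dot r_e\ne0$ and $r_e\ne d_e$ on it.

By Step 2, there is a least $m\ge0$ such that $P_{m+1}(q(t))$ is not identically zero on $I$. Then $P_m(q(t))$ is constant on $I$, since it equals $\rho_f$ if $m=0$ and vanishes otherwise. Shrink $I$ again so that $P_{m+1}\ne0$ on it. Differentiating $P_m(q(t))$ twice and using (7), we find
$$w_e=R:=\frac{\dot q^\top(\nabla^2P_m)\dot q+\nabla P_m^\top\Gamma-\sum_{g\ne e}\dfrac{V_g'(r_g)}{r_g}X_gP_m}{P_{m+1}}.\tag{10}$$

Write $c=(c_e,c')$, where $c_e\in\mathbb R^N$ contains the coefficients of the edge $e$. The function $R$ depends on $(x,M,c')$ and *not on $c_e$*. It is smooth on the open set
$$U_{e,f,m}=\{(x,M,c'):\ P_{m+1}\ne0,\ \dot r_e\ne0,\ r_e\ne d_e\}.$$

Let $Z$ be the vector field in the variable $x$ obtained from (7) by replacing $w_e$ with $R$. It does not depend on $c_e$ either, and our motion is an integral curve of $Z$ on $I$. Define smooth functions on $U_{e,f,m}$ by
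$$\Phi_0=\frac{r_eR}{(V_e^0)'(r_e)}-1,\qquad\Phi_{k+1}=\frac{Z\Phi_k}{\dot r_e}.$$
By (2), (10) and the chain rule, along the motion we have
$$\Phi_k=\frac{d^k}{dr^k}\bigg|_{r=r_e}\ \sum_{\nu=1}^N\frac{c_{e\nu}}{(1+r)^\nu},\qquad k=0,\dots,N-1.\tag{11}$$

This is an invertible linear system for $c_e$. Indeed, a nontrivial combination of the functions $(1+r)^{-\nu}$ is $(1+r)^{-N}$ times a nonzero polynomial of degree less than $N$. It cannot have a zero of order $N$.

Solving (11) gives $c_e=\Psi_{e,f,m}(x,M,c')$, with $\Psi_{e,f,m}$ smooth on $U_{e,f,m}$. Hence $c$ lies in the image of the map
$$(x,M,c')\mapsto(\Psi_{e,f,m}(x,M,c'),c').$$
Its domain has dimension $2ds+p+N(|\mathcal E|-1)=N|\mathcal E|-1$, so its image is null by (G1). There are countably many triples $(e,f,m)$. Therefore $\mathcal B$ is null.

Now let $c\notin\mathcal B$ and take a limit motion. By Step 1, all its edge lengths are constant on some open interval, and so are the $w_e$. Freeze the $w_e$ at these values in (7). The resulting equation is analytic, so the edge lengths stay constant along the maximal continuation of this solution. That continuation is therefore a free motion. By uniqueness it coincides with the limit motion, and so it is defined on all of $\mathbb R$.

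Every limit motion is thus *locked*: it solves (7) on $\mathbb R$ with constant real $w_e$, constant nonzero edge lengths and bounded velocity. Since the sequence $T_n$ was arbitrary, this proves (ii).

**Step 4: locked motions for constant inertia.** Let $\mathcal S$ be a real linear space of constant symmetric block-diagonal matrices such that
$$\phi\in\mathbb C^{ds},\quad \phi^\top M\phi=0\ \text{ for all }M\in\mathcal S\quad\Longrightarrow\quad\phi=0.\tag{12}$$
Transposes are taken without conjugation. The space of all symmetric block-diagonal matrices satisfies (12), because it contains the diagonal ones.

*We claim that, for almost every positive definite $M\in\mathcal S$, every locked motion is a uniform translation.*

Consider the complex algebraic set
$$Y=\{\phi\in\mathbb C^{ds}:\ \phi^\top L_e\phi=0\text{ for all }e\in\mathcal E\}.$$
By taking successive singular loci, partition $Y\setminus\{0\}$ into finitely many smooth locally closed algebraic sets $Y_\mu$. Apply (G2) on each of them to the forms $\phi^\top M\phi$ with $M\in\mathcal S\otimes\mathbb C$. A proper algebraic subset of $\mathcal S\otimes\mathbb C$ meets $\mathcal S$ in a null set. So for almost every $M\in\mathcal S$, no point $\phi$ of any $Y_\mu$ satisfies
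$$\phi^\top M\phi=0\quad\text{and}\quad\zeta^\top M\phi=0\ \text{ for all }\zeta\in T_\phi Y_\mu.\tag{13}$$

Fix such a positive definite $M$. A locked motion solves $M\ddot q=-\Omega q$, with $\Omega=\sum_ew_eL_e$. The matrix $M^{-1}\Omega$ is diagonalizable with real eigenvalues. Boundedness of $\dot q$ on $\mathbb R$ excludes real exponentials. Hence
$$q(t)=q^0+vt+\sum_{k=1}^K\big(\phi_k\exp(\mathrm i\omega_kt)+\bar\phi_k\exp(-\mathrm i\omega_kt)\big),$$
where $0<\omega_1<\dots<\omega_K$, $\phi_k\ne0$ and $\Omega\phi_k=\omega_k^2M\phi_k$. The edge lengths are bounded and $\mathbb G$ is connected, so $v_1=\dots=v_s$.

Suppose $K\ge1$ and put $\phi=\phi_K$. The coefficient of $\exp(2\mathrm i\omega_Kt)$ in the constant function $r_e(t)^2$ is $\phi^\top L_e\phi$. It must vanish, so $\phi$ belongs to some $Y_\mu$. Differentiating the equations of $Y$ gives $\zeta^\top L_e\phi=0$ for all $e$ and all $\zeta\in T_\phi Y_\mu$. Since
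$$M\phi=\omega_K^{-2}\sum_ew_eL_e\phi,$$
both conditions in (13) hold. This is a contradiction, so $K=0$ and the claim is proved.

Let $\mathcal Z_0$ be the exceptional set for the space of all symmetric block-diagonal matrices. For $M\notin\mathcal Z_0$, every limit motion has equal velocities and zero acceleration. This gives alignment and $\nabla V\to0$. The forces (3) sum to zero, so $\sum_iM_i\dot q_i$ is conserved, and (6) follows. This proves (a).

**Step 5: locked motions for configuration-dependent inertia.** Put $K=2ds+|\mathcal E|+1$ and assume $2D\ge K$. *We claim that, for almost every $M\in\mathcal M_D$, every locked motion is at rest.*

Fix an agent $j$ and an edge $f=\{i,j\}$. Consider the open set of triples $(x,w,M)\in\mathcal X\times\mathbb R^{|\mathcal E|}\times\mathcal M_D$ with $\dot q_j\ne0$. Solve (7) from $x$ with the constants $w$, and set
$$G(x,w,M)=\big(\rho_f^{(2)}(0),\dots,\rho_f^{(K+1)}(0)\big)\in\mathbb R^K.$$
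We show that $G$ is a submersion.

At a given triple, put $v=\dot q_j(0)$, $\ell=v/\|v\|^2$ and $z=q_j(0)-q_i(0)$. For $1\le k\le K$, choose a trigonometric polynomial $\vartheta_k$, of degree at most $D$ in each variable, with the same Taylor expansion to order $K$ at $q_j(0)$ as $\big(\ell^\top(\,\cdot-q_j(0))\big)^k$. This is possible. In one variable, these polynomials are the solutions of a linear differential equation of order $2D+1$, so their derivatives of orders $0,\dots,2D$ can be prescribed. Products handle several variables.

Vary $M_j$ in the direction $\vartheta_kS$, with $S$ constant and symmetric. Along the unperturbed solution, the first variation of the left side of (1) for agent $j$ is
$$\frac d{dt}(\vartheta_kS\dot q_j)-\frac12(\dot q_j^\top S\dot q_j)\nabla\vartheta_k=kt^{k-1}y+O(t^k),\qquad y=Sv-\tfrac12(v^\top Sv)\ell .$$
Any vector $y$ can be obtained, by choosing $S$ with $Sv=y+(v^\top y)\ell$. Take $y=-M_j(q_j(0))z$.

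The variational equation has zero initial data. It gives
$$\delta q_j=\frac{t^{k+1}}{k+1}z+O(t^{k+2}),$$
and the variations of the other positions are $O(t^{k+2})$. Hence
$$\delta\rho_f=\frac{t^{k+1}}{k+1}\|z\|^2+O(t^{k+2}).$$
The derivatives of $G$ in these $K$ directions form a triangular matrix with nonzero diagonal. So $G$ is a submersion.

It follows that $G^{-1}(0)$ is empty or a manifold of dimension $2ds+|\mathcal E|+p-K=p-1$. By (G1), its projection to $\mathcal M_D$ is null. Let $\mathcal Z_D$ be the union of these projections over $j$. A locked motion in which agent $j$ moves gives a point of $G^{-1}(0)$. So for $M\notin\mathcal Z_D$ every locked motion is at rest, and every limit motion is an equilibrium. This proves (b).

**Step 6: the line and the plane.** If $d=1$, a continuous $z_e$ of constant nonzero length is constant.

If $d=2$, identify the plane with $\mathbb C$. Let $e$ and $f$ lie in a triangle whose side lengths are constant. The ratio $z_e/z_f$ has at most two possible values, so by continuity it is constant. Under (T1), $z_{12}$ is constant along every limit motion. Triangle-connectivity then makes every $z_e$ constant.

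In both cases all limit motions have equal velocities, which proves (c). $\square$

**Remark 2.** The flock stops in case (b) because of its inertia, and more links would not prevent this. By Step 5, for these $M$ no distance-based potential sustains a moving formation with constant distances. Consider any law made of such potential forces and a term that tends to zero. If it keeps the energy bounded and aligns the agents, the limit argument of Step 1 shows that it aligns them at zero velocity.

### C. Removing the exceptional inertias

Point masses can lie in $\mathcal Z_0$, as Section IV shows. This can be repaired by giving each agent a different gain along each of its axes.

**Corollary 1.** *Let $D=0$ and $c\in Q\setminus\mathcal B$. Let $M\in\mathcal M_0$ be arbitrary, and let $O_i$ be an orthogonal matrix of principal axes of $M_i$. Replace $F_i$ in (3) by $A_iF_i$, where*
$$A_i=O_i\operatorname{diag}(\alpha_{i1},\dots,\alpha_{id})O_i^\top .$$
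*For almost all positive gains $(\alpha_{ik})$, the solution from every initial state in $\mathcal X$ flocks without Zeno behaviour under (T1), and with probability one under (T2). The limit velocity is given by (6) with $A_j^{-1}M_j$ in place of $M_j$.*

*Proof:* The closed loop is (1)–(3) with the symmetric positive definite inertias $A_i^{-1}M_i$. The set $\mathcal B$ does not depend on the inertia, so Steps 1–3 apply.

Let $\mathcal S$ consist of the matrices with blocks $O_i\Lambda_iO_i^\top$, with $\Lambda_i$ diagonal. Its quadratic forms include the square of each coordinate of each $O_i^\top\phi_i$, where $\phi_i\in\mathbb C^d$ is the $i$th block of $\phi$. So (12) holds. The map from the gains to $\operatorname{diag}(A_i^{-1}M_i)$ is a diffeomorphism onto the positive definite part of $\mathcal S$. Step 4 now gives the result. $\square$

For a point mass every frame is principal. Each agent can then choose its gains in its own frame, without knowing its mass.

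If neighbours share an orientation, the potentials may depend on direction. In that case no inertia has to be excluded.

**Theorem 2.** *Assume (A1), (A2), (V1) and (V2), and let $D\ge0$ be arbitrary. Use (3) and (T1) with $V=\sum_eW_e(z_e)$, where*
$$W_e(z)=V_e^0(\|z\|)+\exp(-\|z\|^2)\,\pi_e(z)$$
*and each $\pi_e$ is a real polynomial of degree at most $N$. For almost every $\pi=(\pi_e)$, and hence for arbitrarily small $\pi$, the solution flocks without Zeno behaviour for every $M\in\mathcal M_D$ and every initial state in $\mathcal X$.*

*Proof:* The added terms are smooth and bounded, so Step 1 applies to (T1) unchanged. Thus $z_{12}$ is constant along every limit motion. It suffices to show that, for almost every $\pi$ and all $M$, no free motion has one constant and one nonconstant edge vector.

Suppose there is such a motion. Then there are adjacent edges $f=\{i,j\}$ and $e=\{j,l\}$ such that $z_f$ is constant and $\dot z_e\ne0$ at some time. In the identity $\ddot q_i=\ddot q_j$, the potential $W_e$ enters only through the term $\pm M_j^{-1}\nabla W_e(z_e)$. Solving for it gives
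$$\nabla W_e(z_e)=R(x,M,\pi'),$$
where $R$ is smooth and $\pi'$ lists the polynomials of the other edges.

Let $Z$ be the free vector field with $\nabla W_e(z_e)$ replaced by $R$. It does not depend on $\pi_e$, and the motion is one of its integral curves. Along the motion, $\frac d{dt}W_e(z_e)=\dot z_e^\top R$. Its states therefore satisfy
$$Z^k\big[W_e(z_e)\big]-Z^{k-1}\big[\dot z_e^\top R\big]=0,\qquad k=1,\dots,N.\tag{14}$$

These equations are affine in $\pi_e$. At a state with $z_e=z^0$ and $\dot z_e=\zeta\ne0$, vary $\pi_e$ in the direction $(\zeta^\top(z-z^0))^m$, with $1\le m\le N$. The $k$th equation has zero variation for $k<m$. For $k=m$ its variation is $m!\,\|\zeta\|^{2m}\exp(-\|z^0\|^2)\ne0$.

So (14) defines a submanifold of codimension $N$ in the open set of triples $(x,M,\pi)$ with $\dot z_e\ne0$. Since $N>2ds+p$, its projection to the space of $\pi$ is null by (G1). Taking the union over the finitely many pairs $(e,f)$ completes the proof. $\square$

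## IV. Examples

**A. Fifty vehicles.** The simulation in [1] has $s=50$ underwater vehicles with translational inertia $123.8\,I+\operatorname{diag}(65,70,75)$ kg, and all of them transmit. Suppose that their attitudes are held fixed and that gravity and buoyancy are compensated. Then $d=3$, $D=0$ and $N=601$.

Take any connected sensing graph and any potentials satisfying (V1) and (V2). Draw $c$ uniformly from $Q$, and draw the gains independently and uniformly from $(1-\varepsilon,1+\varepsilon)$. By Corollary 1, from any initial state the group flocks with probability one under (T2). Forty-eight vehicles need no modem. The other two send one number each at most once every $\tau$ seconds.

**B. One link is necessary.** Set $u=0$ in (3), with any $c\in Q$ and any $M\in\mathcal M_D$. Modulo lattice translations, the flow is Hamiltonian and has compact energy sublevel sets. By Poincaré recurrence, almost every initial state is a limit point of its own forward trajectory. If such a trajectory aligns, its initial velocities were already equal. Hence the initial states that lead to flocking form a null set.

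**C. The exceptional inertias are real.** Let $d\ge2$ and $M_i=I$, and let all desired distances equal $d_*$. Let $\mathbb G$ be a path of $k$ hubs with three leaves attached to each hub, so that $s=4k$. Take any $c\in Q$. Add velocity consensus terms, continuous or sampled, among any set of fewer than $k$ agents.

Some hub has three leaves outside this set. Place all the other agents at rest, with the edges between them at length $d_*$. By (V2), for small $\omega>0$ the three leaf edges have lengths $r_1,r_2,r_3$ close to $d_*$ that satisfy $V_j'(r_j)=\omega^2r_j$. These lengths obey the triangle inequalities. So there are coplanar vectors $z_1,z_2,z_3$ of these lengths with zero sum.

Place the three leaves at these offsets from the hub and let them rotate in their plane with angular speed $\omega$. Each leaf satisfies its equation of motion, and the force on the hub is $\omega^2(z_1+z_2+z_3)=0$. All other agents stay at rest, all consensus terms vanish, and alignment fails.

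With scalar gains, global flocking on this tree therefore requires at least $s/4$ communicating agents. By Theorem 1, an arbitrarily small generic anisotropy of the inertia reduces this number to two.

**D. The exceptional potentials are real.** Let $\mathbb G$ be a star with centre 1 and leaves 2, 3 and 4. Take constant inertias with $M_3=M_4$, and take $V_{13}=V_{14}$. Keep agents 1 and 2 at rest at their desired distance. Let agent 3 move in the potential $V_{13}$ with $r_{13}$ oscillating, for instance along a principal axis of $M_3$. Put $q_4-q_1=-(q_3-q_1)$.

The forces on agent 1 cancel, so this is a closed-loop solution, and it violates (ii). Thus $c=0$ can belong to $\mathcal B$.

## V. Conclusions

For generic potentials, the standard flocking law does not need a connected communication network. One event-triggered link drives the rate of change of every sensed distance to zero. For almost every constant inertia it also aligns the velocities, and with probability one it does so at any prescribed message rate. Generic axis gains cover all constant inertias, and generic direction-dependent potentials cover all trigonometric inertias of a given degree.

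The number of coefficients in each potential grows with the flock, linearly in $s$ for (2). We do not know whether a bounded number would suffice. The proofs give no convergence rate, and we expect slow convergence for large flocks or small perturbations. The trade-off between the number of links and the speed of alignment remains open, as do the effects of delays and disturbances.
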